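\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\newcommand{\ind}{\perp\!\!\!\perp}
\newcommand{\pr}{\mathrm{pr}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Causal inference with ordinal outcomes:\\ the identifying power of a shared copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Copula methods for the probability of treatment benefit assume that the copula of the potential outcomes has a given parametric form, and that it is shared by all covariate values. We determine what the second assumption identifies by itself, under unconfoundedness. He and Li (2026) state that the envelope of their sensitivity curves over all copula families recovers the sharp bounds. This holds for binary outcomes but can fail on every longer scale. The envelope solves one pooled optimal transport problem, and it can be a single point when the covariate-assisted sharp bounds have width $1/2$. For monotone contrasts with values in $[0,1]$, we find the best possible general inequalities between the endpoints, and between the widths, of the two intervals. Sharing moves an endpoint by at most $1/3$, and it cannot give point identification if the width exceeds $1/2$. The inequalities are attained with real-valued outcomes, and to within $O(1/L)$ with $L$ ordered levels. With $L$ levels, sharing can multiply the lower bound on the probability of benefit by $L-1$, and by no more. When covariates change the effect at fixed ranks by at most one level, we give the identified sets of the three usual ordinal estimands in closed form, with root-$n$ inference under margin and rate conditions.
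\end{abstract}

\section{Introduction}

When a study records its outcome on an ordered scale, a natural summary of the treatment is the fraction of units that it moves to a better category, $\psi=\pr\{Y(1)>Y(0)\}$. This fraction needs no numerical scores for the categories. It does involve the joint law of the potential outcomes $Y(1)$ and $Y(0)$, which even a randomized trial leaves undetermined.

One response is to report sharp bounds. These are known for continuous outcomes \citep{makarov,fanpark} and for ordinal outcomes \citep{huang,lu2018,lu2020}. They can be tightened with covariates \citep{ji} or with dependence restrictions \citep{mandel}, but they often remain wide. Another response is to model the dependence. \citet{heli} join the conditional margins by a parametric copula that does not vary with the covariates, and plot the estimand against the copula parameter. They present the constancy as a working approximation, and state that the envelope of these curves over all copula families recovers the sharp bounds. If that were so, all of the gain over the bounds would come from the choice of family, and trying enough families would be a complete sensitivity analysis.

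In this paper, we show that constancy is an identifying assumption in its own right, and we measure its strength. We let the copula be arbitrary and require only that all covariate values share it. The identified set is then the envelope just described. With three levels and two strata, it can be the point $1/2$ while the sharp bounds are $[1/4,3/4]$. Our main results, Theorems~\ref{thm:end}--\ref{thm:opt}, determine how far sharing can move each endpoint and how far it can reduce the width, for every monotone contrast with values in $[0,1]$. The answers are two explicit curves, exact for real-valued outcomes and accurate to $O(1/L)$ for $L$ levels. The proofs construct copulas that do not depend on the margins, yet carry a guarantee for all margins at once. Theorem~\ref{thm:closed} then computes the identified set when covariates change the effect at fixed ranks by at most one level. In that case the sharp lower bound is the expectation of a scalar minimum, and sharing interchanges the minimum and the expectation. We also provide confidence intervals and a sensitivity analysis for departures from sharing.

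The closest earlier idea is due to \citet{firpo}, who showed that the Makarov bounds at different thresholds cannot in general be attained by one coupling. A shared copula creates the same conflict across covariate values, and our theorems give its largest possible size. In the vine copula literature, constancy of a conditional copula is called the simplifying assumption \citep{haff}; there the two variables are observed together. Our constructions draw on couplings of uniform variables with a prescribed sum \citep{ruschendorf,wangwang,mao}. We are not aware of earlier work that gives the inequalities or the shared-copula formulas below.

\section{Estimands and identification under a shared copula}\label{sec:id}

We observe covariates $X$, a treatment $A\in\{0,1\}$ and an outcome $Y=Y(A)$. The outcome takes values in $\{0,\ldots,L-1\}$, except where we explicitly allow it to be real-valued. Write $z_+=\max(z,0)$.

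A \emph{monotone contrast} is a Borel function $h(y_1,y_0)$ with values in $[0,1]$ that is nondecreasing in $y_1$ and nonincreasing in $y_0$. The estimand is $\theta=E[h\{Y(1),Y(0)\}]$. With
\[
\psi=\pr\{Y(1)>Y(0)\},\qquad \phi=\pr\{Y(1)\ge Y(0)\},\qquad \xi=\psi+\phi-1,
\]
this covers $\psi$, $\phi$ and the rescaled relative treatment effect $(1+\xi)/2$. For real-valued outcomes it also covers the survival function of $Y(1)-Y(0)$ at any point.

\begin{assumption}\label{as:causal}
$\{Y(0),Y(1)\}\ind A\mid X$, and $e(X)=\pr(A=1\mid X)$ lies in $(0,1)$.
\end{assumption}

We maintain Assumption~\ref{as:causal} throughout. It identifies $F_a(y\mid x)=\pr\{Y(a)\le y\mid X=x\}$ and the quantile functions $Q_a(u\mid x)=\inf\{y:F_a(y\mid x)\ge u\}$. It therefore identifies
\[
H_x(u,v)=h\{Q_1(u\mid x),Q_0(v\mid x)\},\qquad K(u,v)=E\{H_X(u,v)\},\qquad (u,v)\in(0,1)^2 .
\]
A copula $C$ is the law of a pair $(U,V)$ of standard uniform variables. We write $C(S)$ for the mass of a set, $C(u,v)$ for the distribution function, and $C^\top$ for the law of $(V,U)$. Given $X=x$, the potential outcomes are distributed as $\{Q_1(U\mid x),Q_0(V\mid x)\}$ with $(U,V)$ drawn from some copula $C_x$. The covariate-assisted sharp bounds are thus
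\[
\theta_L=\inf E\int H_X\,dC_X,\qquad \theta_U=\sup E\int H_X\,dC_X ,
\]
where the extrema are over measurable families $(C_x)$.

\begin{assumption}[Shared copula]\label{as:shared}
There is a copula $C$, otherwise unrestricted, such that
$\pr\{Y(1)\le y_1,Y(0)\le y_0\mid X\}=C\{F_1(y_1\mid X),F_0(y_0\mid X)\}$ for all $y_1,y_0$.
\end{assumption}

This is Assumption~2 of \citet{heli} without the requirement that $C$ be known. Define
\begin{equation}\label{eq:ot}
\theta(C)=\int K\,dC,\qquad \theta_L^*=\inf_C\theta(C),\qquad \theta_U^*=\sup_C\theta(C).
\end{equation}
The sharp bounds solve a transport problem in each stratum and average the results. The bounds in \eqref{eq:ot} average the costs first and solve one transport problem.

\begin{proposition}[Identified set]\label{prop:id}
For an ordinal outcome, the identified set for $\theta$ under Assumptions~\ref{as:causal}--\ref{as:shared} is $[\theta_L^*,\theta_U^*]$. It is a single point if and only if $K(u,v)=K_1(u)+K_0(v)$ almost everywhere, for some functions $K_1$ and $K_0$. If $L=2$, it equals $[\theta_L,\theta_U]$.
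\end{proposition}

All proofs are in the Supplementary Material. The last conclusion does not extend to $L\ge3$.

\begin{example}\label{ex:three}
Let $X$ be a fair binary variable. Given $X=x$, let $Y(0)$ be uniform on $\{0,1\}$ and $Y(1)$ uniform on $\{x,x+1\}$. The probability of benefit is $1/2-C_0(1/2,1/2)$ when $x=0$, and $1/2+C_1(1/2,1/2)$ when $x=1$. Hence
\[
[\psi_L,\psi_U]=[1/4,3/4],\qquad \psi_L^*=\psi_U^*=1/2 .
\]
Every sensitivity curve, from every copula family, is flat at $1/2$. Yet independence in one stratum and rank preservation in the other give $\psi=3/8$ or $5/8$.
\end{example}

\begin{remark}
The bounds that ignore covariates contain $[\theta_L,\theta_U]$, so the envelope fails to recover them as well. The empty cells in Example~\ref{ex:three} are not the cause, because small changes in the margins change all four bounds only slightly. The envelope statement of \citet{heli} is correct when the margins do not depend on $X$.
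\end{remark}

\section{The identifying power of a shared copula}\label{sec:power}

Write $W=\theta_U-\theta_L$ and $W^*=\theta_U^*-\theta_L^*$. Define, on $[0,1]$,
\[
g(z)=\begin{cases} z/2, & z\le 1/2,\\[2pt] \bigl[1-\{(1-z)/2\}^{1/2}\bigr]^2, & z\ge1/2,\end{cases}
\qquad
f(z)=\begin{cases} 0,& z\le 1/2,\\[2pt] (2z-1)^2/\{8(1-z)\}, & 1/2\le z\le 3/4,\\[2pt] (3-z)/2-2(1-z)^{1/2}, & z\ge 3/4.\end{cases}
\]
The next two theorems hold for every monotone contrast and every observed-data law satisfying Assumption~\ref{as:causal}, with an ordinal or real-valued outcome.

\begin{theorem}[Endpoints]\label{thm:end}
We have
\[
g(\theta_U)\le\theta_U^*\le\theta_U,\qquad \theta_L\le\theta_L^*\le 1-g(1-\theta_L).
\]
In particular, $\theta_U^*\ge\theta_U/2$, and neither endpoint moves by more than $1/3$.
\end{theorem}

\begin{theorem}[Width]\label{thm:width}
We have $f(W)\le W^*\le W$. In particular, a shared copula can point identify $\theta$ only if $W\le1/2$.
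\end{theorem}

Neither curve can be improved at any point.

\begin{theorem}[Optimality]\label{thm:opt}
(i) Let the outcome be real-valued and $\theta=\psi$. As the observed-data law varies, the pairs $(\theta_U,\theta_U^*)$ and $(W,W^*)$ fill exactly the regions
\[
\{(z,y):0\le z\le1,\ g(z)\le y\le z\},\qquad \{(z,y):0\le z\le1,\ f(z)\le y\le z\},
\]
respectively.

(ii) Let $L\ge3$ and $N=\lfloor (L-1)/2\rfloor$, and let $\theta$ be $\psi$, $\phi$ or $(1+\xi)/2$. Every point of either region is within $2/N$, in each coordinate, of the corresponding pair for some law with $L$ levels.
\end{theorem}

The largest movement occurs at $\theta_U=7/9$, where $\theta_U^*$ can be $4/9$. For $\theta_L\le1/2$, Theorem~\ref{thm:end} reads $\theta_L^*\le(2\theta_L)^{1/2}-\theta_L/2$, and the proof of Theorem~\ref{thm:opt} attains this too. On a fine scale, sharing can therefore turn a guarantee that $2\%$ of units benefit into a guarantee that $19\%$ do. It cannot rescue bounds that are nearly vacuous: $W=0.9$ forces $W^*>0.41$, and $W=0.99$ forces $W^*>0.8$.

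For a fixed $L\ge3$ we do not determine the whole optimal curves. Two features are exact for $\psi$ at every such $L$: the threshold $1/2$ for point identification, by Example~\ref{ex:three}, and the largest ratio $\psi_L^*/\psi_L$, by Theorem~\ref{thm:closed} below.

Theorem~\ref{thm:end} comes from a single family of copulas. Let $[P,P']$ denote the uniform probability distribution on the segment from $P$ to $P'$. For $0<w\le1/2$, put $\kappa_w=w\,[(0,1),(w,1-w)]$ and
\begin{equation}\label{eq:triangle}
\begin{split}
B_w=\kappa_w+\frac{1-w}{2-3w}\Bigl\{&w\,[(w,w),(2w,0)]+(1-2w)\,[(2w,0),(1,1-w)]\\
&+(1-2w)\,[(1,1-w),(w,w)]\Bigr\}.
\end{split}
\end{equation}
Thus $B_w$ has mass $w$ in a corner and mass $1-w$ on the edges of a triangle. It tends to the comonotone copula as $w\to0$ and is countermonotone at $w=1/2$.

\begin{proposition}[A universal family]\label{prop:universal}
Each $B_w$ is a copula. In the setting of Theorem~\ref{thm:end},
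\[
\theta(B_w)\ge(1-w)\Bigl(1-\frac{1-\theta_U}{2w}\Bigr).
\]
In particular, $\theta(B_{1/3})\ge\theta_U-1/3$, whatever the margins and the covariate distribution.
\end{proposition}

The idea is as follows. If some coupling makes all but a fraction $d$ of a stratum benefit, then every pair of ranks with $u-v>d$ must yield a benefit in that stratum. On the triangle, $u-v$ is uniformly distributed. The guaranteed benefit is then linear in $d$, so it survives averaging over strata. That three uniform variables can be coupled in this way is known from the theory of joint mixability \citep{wangwang}. The middle branch of $f$ needs a second family, constructed in Section~\ref{sec:aux} of the Supplementary Material.

\begin{remark}
Monotonicity of $h$ cannot be dropped. Let $X$ be uniform on $(0,\epsilon)$ and, given $X=x$, let $Y(0)$ and $Y(1)+x$ be standard uniform. The sharp bounds on $\pr\{Y(1)=Y(0)\}$ are $[0,1-\epsilon/2]$. Every shared copula gives $\pr(U-V=X)=0$.
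\end{remark}

\section{Closed-form identified sets}\label{sec:closed}

We return to ordinal outcomes. The estimands $\psi$, $\phi$ and $(1+\xi)/2$ correspond to
\[
h(y_1,y_0)=r^{-1}\min\{r,(y_1-y_0+j)_+\}
\]
with $(j,r)=(0,1)$, $(1,1)$ and $(1,2)$, respectively. It suffices to treat lower bounds, since exchanging the arms turns $(\psi,\phi,\xi)$ into $(1-\phi,1-\psi,-\xi)$. For $t\ge0$, define
\[
\delta_k(x)=F_0(k\mid x)-F_1(k-j\mid x),\qquad b(t,x)=t+\frac1r\sum_{k=0}^{L-1}\{\delta_k(x)-t\}_+ .
\]
Let $\delta_{(i)}(x)$ be the $i$th largest of the numbers $\delta_k(x)_+$, read as zero if $i>L$. For $t\in[0,1]$, let the rotation copula $R_t$ be the law of $(V-t \bmod 1,\,V)$. Finally, let $\Delta_x(u,v)=Q_1(u\mid x)-Q_0(v\mid x)$ be the number of levels gained by a unit with ranks $(u,v)$.

\begin{assumption}[Bounded heterogeneity]\label{as:het}
$|\Delta_x(u,v)-\Delta_{x'}(u,v)|\le1$ for all $x,x'$ and all $(u,v)\in(0,1)^2$.
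\end{assumption}

Assumption~\ref{as:het} concerns only the observed-data law, and it does not limit the size of the treatment effect. Consider the latent threshold model $F_a(k\mid x)=G_a\{\lambda_k-\eta_a(x)\}$, with $G_a$ continuous and strictly increasing. There $Q_a(u\mid x)$ counts the thresholds below $\eta_a(x)+G_a^{-1}(u)$. Suppose that the range of each $\eta_a$ is no longer than the smallest gap between thresholds, and that $\eta_1$ and $\eta_0$ never move in opposite directions. Changing $x$ then moves each count by at most one, and never in opposite directions, so Assumption~\ref{as:het} holds. This includes proportional odds models with a common index of such a range.

\begin{theorem}[Closed form]\label{thm:closed}
Let the outcome be ordinal, and let $\theta$ be $\psi$, $\phi$ or $(1+\xi)/2$.

(i) Always, $\theta_L=E\{\min_{t\ge0}b(t,X)\}$ and $\theta_L^*\le\min_{t\ge0}E\{b(t,X)\}$.

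(ii) Under Assumption~\ref{as:het},
\begin{equation}\label{eq:closed}
\theta_L^*=\min_{t\ge0}E\{b(t,X)\},
\end{equation}
and the bound is attained by $R_{t^*}$ for any minimizer $t^*$.

(iii) If some constant $t$ satisfies $\delta_{(r+1)}(X)\le t\le\delta_{(r)}(X)$ almost surely, then $\theta_L^*=\theta_L$. Under Assumption~\ref{as:het}, this condition is also necessary.

(iv) Always, $\psi_L^*\le(L-1)\psi_L$. For every $L\ge2$ there is a law with $\psi_L^*=(L-1)\psi_L>0$.
\end{theorem}

The first formula in (i) restates the bounds of \citet{lu2018,lu2020}. For $r=1$, the right side of \eqref{eq:closed} has the form of the bound of \citet{lai} on an expected maximum. Part (iii) says exactly when, under Assumption~\ref{as:het}, the envelope recovers a sharp bound.

The gain is largest when the effect is confined to a small subgroup. Take $\theta=\psi$, and suppose that Assumption~\ref{as:het} holds and $\sum_k\pr\{\delta_k(X)>0\}\le1$. Then $t^*=0$ is a minimizer, so
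\[
\psi_L=E\Bigl\{\max_k\delta_k(X)_+\Bigr\},\qquad \psi_L^*=E\Bigl\{\sum_k\delta_k(X)_+\Bigr\}.
\]
The value computed under rank preservation is then the sharp lower bound over all shared copulas. With the arms exchanged, the same statement applies to the probability of harm.

\section{Estimation and inference}\label{sec:est}

Suppose that we observe $n$ independent copies of $O=(X,A,Y)$. First let $X$ take $J$ values. Compute $\hat\theta_L^*$ and $\hat\theta_U^*$ from \eqref{eq:ot}, using the empirical law of $X$ and the empirical distribution functions in the $2J$ cells defined by $(X,A)$. The estimated cost is constant on a finite grid of rectangles, so this is a finite linear program.

\begin{proposition}[Finite-sample inference]\label{prop:ci}
Let $h$ be any monotone contrast, and let the outcome be ordinal or real-valued. Let $m$ be the smallest cell size, and put
\[
s_n=\{2\log(8J/\alpha)/m\}^{1/2}+\{J/(4n)\}^{1/2}+\{\log(2/\alpha)/(2n)\}^{1/2},
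\]
with $s_n=\infty$ if $m=0$. With probability at least $1-\alpha$, both $|\hat\theta_L^*-\theta_L^*|$ and $|\hat\theta_U^*-\theta_U^*|$ are at most $s_n$.
\end{proposition}

Thus $[\hat\theta_L^*-s_n,\hat\theta_U^*+s_n]$ covers the identified set with probability at least $1-\alpha$. This does not use Assumption~\ref{as:het}, and $s_n$ does not depend on $L$.

For general covariates we use \eqref{eq:closed}. It is an expected shortfall of conditional average effects, so the debiasing approach of \citet{kallus} applies. Define
\begin{gather*}
\Gamma_k(O)=\delta_k(X)+\frac{1-A}{1-e(X)}\{\one(Y\le k)-F_0(k\mid X)\}-\frac{A}{e(X)}\{\one(Y\le k-j)-F_1(k-j\mid X)\},\\
\Psi(O)=t^*+\frac1r\sum_{k=0}^{L-1}\one\{\delta_k(X)>t^*\}\{\Gamma_k(O)-t^*\}.
\end{gather*}
Let $\hat e$, $\hat F_a$ and $\hat t$ be estimates with values in $[0,1]$, obtained from an independent sample. Let $\hat\Psi$ be the plug-in version of $\Psi$, and let $\tilde\theta_L^*$ be its mean over the $n$ observations.

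\begin{theorem}[One-step estimation]\label{thm:onestep}
In the setting of Theorem~\ref{thm:closed}(ii), suppose that, for constants $c_0,M>0$:
(a) $t^*>0$, and $\pr\{|\delta_k(X)-t^*|\le s\}\le Ms$ for all $k$ and all $s>0$;
(b) $c_0\le e,\hat e\le1-c_0$;
(c) both $\|\hat e-e\|_2$ and $\epsilon_n=|\hat t-t^*|+\sup_{a,k,x}|\hat F_a(k\mid x)-F_a(k\mid x)|$ are $o_p(n^{-1/4})$.
Then
\[
n^{1/2}(\tilde\theta_L^*-\theta_L^*)\Rightarrow\mathcal N[0,\mathrm{var}\{\Psi(O)\}],
\]
and the sample variance of $\hat\Psi$ is consistent for $\mathrm{var}\{\Psi(O)\}$.
\end{theorem}

\section{Sensitivity analysis}\label{sec:sens}

\subsection{Sensitivity to the copula family}

Under Assumption~\ref{as:het}, one curve suffices for $\psi$, $\phi$ and $\xi$. The map $t\mapsto\theta(R_t)$ is continuous, and $R_t^\top=R_{1-t}$. By Theorem~\ref{thm:closed} it attains both endpoints, so it sweeps the whole identified set. Without Assumption~\ref{as:het}, the copulas $B_w$ and $B_w^\top$ deliver the guarantees of Theorem~\ref{thm:end}. By Theorem~\ref{thm:opt}, no collection of shared copulas has better guarantees over all outcome scales.

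The Gaussian, Gumbel and Clayton families are all exchangeable, and agreement among them can mislead. If both arms are uniform on $L$ levels in every stratum, every exchangeable copula gives $\xi=0$. The identified set from Theorem~\ref{thm:closed} is $[-1+2/L,\,1-2/L]$.

\subsection{Sensitivity to the sharing assumption}

Suppose that only part of the dependence is shared: $C_x=(1-\epsilon)C+\epsilon C_x'$, where $\epsilon\in[0,1]$ is a sensitivity parameter and the copulas $C$ and $C_x'$ are arbitrary. The two components can be optimized separately, so the sharp bounds in this model are
\[
(1-\epsilon)\theta_L^*+\epsilon\theta_L,\qquad (1-\epsilon)\theta_U^*+\epsilon\theta_U .
\]
By Theorem~\ref{thm:end}, widening the shared-copula interval by $\epsilon/3$ at each end is always enough. By Theorem~\ref{thm:opt}, no smaller constant works on all outcome scales.

\begin{thebibliography}{99}
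\bibitem[Fan and Park(2010)]{fanpark} Y. Fan and S. S. Park. Sharp bounds on the distribution of treatment effects and their statistical inference. \emph{Econometric Theory}, 26:931--951, 2010.
\bibitem[Firpo and Ridder(2019)]{firpo} S. Firpo and G. Ridder. Partial identification of the treatment effect distribution and its functionals. \emph{Journal of Econometrics}, 213:210--234, 2019.
\bibitem[He and Li(2026)]{heli} P. He and F. Li. Causal inference with ordinal outcomes: copula-based identification, estimation and sensitivity analysis. arXiv:2605.11415, 2026.
\bibitem[Hob{\ae}k Haff et~al.(2010)]{haff} I. Hob{\ae}k Haff, K. Aas and A. Frigessi. On the simplified pair-copula construction: simply useful or too simplistic? \emph{Journal of Multivariate Analysis}, 101:1296--1310, 2010.
\bibitem[Huang et~al.(2017)]{huang} E. J. Huang, E. X. Fang, D. F. Hanley and M. Rosenblum. Inequality in treatment benefits: can we determine if a new treatment benefits the many or the few? \emph{Biostatistics}, 18:308--324, 2017.
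\bibitem[Ji et~al.(2023)]{ji} W. Ji, L. Lei and A. Spector. Model-agnostic covariate-assisted inference on partially identified causal effects. arXiv:2310.08115, 2023.
\bibitem[Kallus(2023)]{kallus} N. Kallus. Treatment effect risk: bounds and inference. \emph{Management Science}, 69:4579--4590, 2023.
\bibitem[Lai and Robbins(1976)]{lai} T. L. Lai and H. Robbins. Maximally dependent random variables. \emph{Proceedings of the National Academy of Sciences}, 73:286--288, 1976.
\bibitem[Lu et~al.(2018)]{lu2018} J. Lu, P. Ding and T. Dasgupta. Treatment effects on ordinal outcomes: causal estimands and sharp bounds. \emph{Journal of Educational and Behavioral Statistics}, 43:540--567, 2018.
\bibitem[Lu et~al.(2020)]{lu2020} J. Lu, Y. Zhang and P. Ding. Sharp bounds on the relative treatment effect for ordinal outcomes. \emph{Biometrics}, 76:664--669, 2020.
\bibitem[Makarov(1982)]{makarov} G. D. Makarov. Estimates for the distribution function of a sum of two random variables when the marginal distributions are fixed. \emph{Theory of Probability and its Applications}, 26:803--806, 1982.
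\bibitem[Mandel and Rodan(2026)]{mandel} M. Mandel and D. Rodan. Bounding causal effects for ordinal outcomes under positive dependence. arXiv:2606.15754, 2026.
\bibitem[Mao et~al.(2019)]{mao} T. Mao, B. Wang and R. Wang. Sums of standard uniform random variables. \emph{Journal of Applied Probability}, 56:918--936, 2019.
\bibitem[Massart(1990)]{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.
\bibitem[R\"uschendorf(1982)]{ruschendorf} L. R\"uschendorf. Random variables with maximum sums. \emph{Advances in Applied Probability}, 14:623--632, 1982.
\bibitem[Wang and Wang(2016)]{wangwang} B. Wang and R. Wang. Joint mixability. \emph{Mathematics of Operations Research}, 41:808--826, 2016.
\end{thebibliography}

\clearpage
\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{S\arabic{equation}}
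\renewcommand{\thelemma}{S\arabic{lemma}}
\begin{center}{\Large\bfseries Supplementary Material}\end{center}

\section{Auxiliary results}\label{sec:aux}

Say that a copula has \emph{type} $(\beta,c,w)$ if it is a sum $\mu+\kappa+\sigma$ of nonnegative measures with the following properties. The image of $\mu$ under $(u,v)\mapsto u-v$ is $\beta$ times Lebesgue measure on $[0,c]$; the mass of $\kappa$ is $w$; and $\sigma$ is carried by the diagonal.

\begin{lemma}\label{lem:type}
If $D$ has type $(\beta,c,w)$, then, in the setting of Theorem~\ref{thm:end},
\[
\theta(D)\ge\beta(c-1+\theta_U),\qquad \theta(D)-\theta(D^\top)\ge\beta(c-1+W)-w .
\]
\end{lemma}

\begin{proof}
Let $S\subset(0,1)^2$ be a Borel set whose indicator is nondecreasing in $u$ and nonincreasing in $v$. Let $C$ and $C'$ be any copulas. If $(u,v)\notin S$, the rectangle $(0,u]\times[v,1)$ misses $S$. Its mass is at least $u-v$, so $u-v\le1-C(S)$. If $(u,v)\in S$, the rectangle $[u,1)\times(0,v]$ lies in $S$, so $C'(S)\ge v-u$. Hence
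\[
\{u-v>1-C(S)\}\subset S\subset\{u-v\ge-C'(S)\}.
\]
The first inclusion gives $\mu(S)\ge\beta\{c-1+C(S)\}$. The second gives $\mu^\top(S)\le\beta C'(S)$. Since $\sigma^\top=\sigma$ and $\kappa^\top(S)\le w$,
\[
D(S)\ge\beta\{c-1+C(S)\},\qquad D(S)-D^\top(S)\ge\beta\{c-1+C(S)-C'(S)\}-w .
\]
Now take measurable families $(C_x)$ and $(C_x')$. Apply these inequalities with $S=\{H_x>s\}$, $C=C_x$ and $C'=C_x'$, and integrate over $s\in(0,1)$ and over the law of $X$. Taking the supremum of the right sides over both families proves the lemma.
\end{proof}

\begin{lemma}\label{lem:construct}
(i) For $0<w\le1/2$, $B_w$ is a copula of type $((1-w)/(2w),\,2w,\,w)$.

(ii) For $0<w\le1/4$ and $c=1-2w$, there is a copula $D_w$ of type $(2w(1-w)/c^2,\,c,\,w)$.
\end{lemma}

\begin{proof}
(i) Let $\mu=B_w-\kappa_w$, which has mass $1-w$. On the three edges in \eqref{eq:triangle}, the variables $u$, $v$ and $u-v$ are uniform on the following intervals:
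\[
\begin{array}{cccc}
\text{relative mass} & u & v & u-v\\ \hline
w & [w,2w] & [0,w] & [0,2w]\\
1-2w & [2w,1] & [0,1-w] & [w,2w]\\
1-2w & [w,1] & [w,1-w] & [0,w]
\end{array}
\]
In each column, one edge covers the whole range, and the other two partition it with masses proportional to their lengths. So under $\mu$ the three variables are uniform on $[w,1]$, $[0,1-w]$ and $[0,2w]$, with densities $1$, $1$ and $(1-w)/(2w)$. The measure $\kappa_w$ supplies density one for $u$ on $[0,w]$ and for $v$ on $[1-w,1]$. Take $\sigma=0$.

(ii) Put $\beta=2w(1-w)/c^2$, and note that $c+w=1-w$ and $c>w$. Define
\begin{align*}
\mu={}&\frac{\beta w}{2}\bigl\{[(w,w),(1,1-w)]+[(w,0),(1-w,1-w)]\bigr\}\\
&+\frac{\beta(c-w)}{2}\bigl\{[(1-w,w),(1,1-w)]+[(w,0),(1-w,w)]\bigr\}.
\end{align*}
The difference $u-v$ is uniform on $[0,w]$ along the first two segments and on $[w,c]$ along the last two. It therefore has density $\beta$ on $[0,c]$. The densities of $v$ on $[0,w]$ and on $[w,1-w]$ are, respectively,
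\[
\frac\beta2\Bigl(\frac{w}{c+w}+\frac{c-w}{w}\Bigr)=1,\qquad
\frac\beta2\Bigl(\frac wc+\frac{w}{c+w}+\frac{c-w}{c}\Bigr)=\frac{w}{c^2}.
\]
The map $(u,v)\mapsto(1-v,1-u)$ preserves $\mu$. So $u$ has density $1$ on $[1-w,1]$ and $w/c^2$ on $[w,1-w]$. Since $w\le1/4\le c^2$, the measure $\sigma=(c-w/c)\,[(w,w),(1-w,1-w)]$ is nonnegative. Both margins of $D_w=\mu+\kappa_w+\sigma$ are then uniform.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $(H_x)$ and $(H_x')$ be measurable families of $[0,1]$-valued costs, with the same law of $X$, and let $s,s'\ge0$. Suppose that
\[
H_x(u,v)\le H_x'(u+s,v-s'),\qquad H_x'(u,v)\le H_x(u+s,v-s')
\]
whenever all arguments lie in $(0,1)$. Then each of $\theta_L,\theta_U,\theta_L^*,\theta_U^*$ differs between the two families by at most $s+s'$.
\end{lemma}

\begin{proof}
The map $(u,v)\mapsto(u+s,v-s')$ modulo one induces a bijection $C\mapsto C^+$ of the set of copulas. Some coordinate wraps around with probability at most $s+s'$. Hence $\int H_x\,dC\le\int H_x'\,dC^++s+s'$, and the same holds with $H$ and $H'$ exchanged. Average over $X$, and take suprema or infima over shared copulas or over families.
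\end{proof}

\section{Proofs of the identification results}

\subsection*{Proof of Proposition~\ref{prop:id}}

Assumption~\ref{as:shared} gives $\theta=\theta(C)$ by Fubini's theorem. Conversely, given $C$, draw $(X,A)$ from its observed law and, independently, $(U,V)$ from $C$. Set $Y(1)=Q_1(U\mid X)$ and $Y(0)=Q_0(V\mid X)$. This satisfies both assumptions and reproduces the observed law. The identified set is therefore the range of $C\mapsto\theta(C)$.

For an ordinal outcome, $\int H_x\,dC$ is a linear combination of finitely many values $C(u,v)$, with coefficients that depend only on $h$. So $\theta(C)$ is affine and continuous for uniform convergence. The set of copulas is convex and compact, and the range is a closed interval.

If $K$ is additive almost everywhere, $\theta(C)$ is constant on the absolutely continuous copulas. These are dense, by checkerboard approximation, so $\theta(C)$ is constant. For the converse, let
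\[
K^\circ(u,v)=K(u,v)-\int K(u,v')\,dv'-\int K(u',v)\,du'+\iint K .
\]
Then $|K^\circ|\le2$, and $1+K^\circ/2$ is a copula density. Its value of $\theta$ exceeds the value under independence by $\iint(K^\circ)^2/2$. Point identification thus forces $K^\circ=0$ almost everywhere.

If $L=2$, then $\int H_x\,dC$ depends on $C$ only through $C\{F_1(0\mid x),F_0(0\mid x)\}$, with a coefficient free of $x$. The comonotone and countermonotone copulas are then extremal in all strata at once. \qed

\subsection*{Proof of Proposition~\ref{prop:universal} and Theorem~\ref{thm:end}}

The proposition follows from Lemmas~\ref{lem:type} and~\ref{lem:construct}(i). If $\theta_U\le1/2$, take $w=1/2$ to get $\theta_U^*\ge\theta_U/2$. If $1/2\le\theta_U<1$, take $w=\{(1-\theta_U)/2\}^{1/2}$ to get $\theta_U^*\ge(1-w)^2$. If $\theta_U=1$, let $w\to0$. Thus $\theta_U^*\ge g(\theta_U)$, and $\theta_U^*\le\theta_U$ is immediate.

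The choice $w=1/2$ gives $\theta_U^*\ge\theta_U/2$ in all cases, and $w=1/3$ gives $\theta_U^*\ge\theta_U-1/3$. For the lower endpoint, exchange the arms and use the monotone contrast $1-h$. \qed

\subsection*{Proof of Theorem~\ref{thm:width}}

We have $W\ge W^*\ge\theta(D)-\theta(D^\top)$ for every copula $D$. There is nothing more to prove if $W\le1/2$.

If $1/2<W\le3/4$, take $D=D_w$ with $w=W-1/2$, so that $1-W=c/2$. Lemma~\ref{lem:type} gives
\[
W^*\ge\frac{\beta c}{2}-w=\frac{w(1-w)}{c}-w=\frac{w^2}{c}=f(W).
\]
If $3/4\le W<1$, take $D=B_w$ with $1-W=4w^2$. Then
\[
W^*\ge(1-w)(1-2w)-w=2(1-w)^2-1=f(W).
\]
If $W=1$, use $B_w$ and let $w\to0$. \qed

\subsection*{Proof of Theorem~\ref{thm:opt}}

\emph{Part (i).} Theorems~\ref{thm:end} and~\ref{thm:width} show that the pairs lie in the stated regions. To attain them, let $X$ take values in $[-1,1]$, randomize the treatment, and set $Q_0(v\mid x)=v$ and $Q_1(u\mid x)=u-x$. Then $H_x=\one(u-v>x)$.

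For $x\ge0$, the probability that $U-V>x$ lies between $0$ and $\pr(U>x)=1-x$. The coupling $U=V$ gives $0$. For $x<1$, the couplings $U=V+x'\bmod1$ approach $1-x$ as $x'\downarrow x$. For $x<0$, the probability lies between $\pr(U>1+x)=-x$ and $1$, and these values are attained by $U=V+x\bmod 1$ and by $U=V$. Hence
\[
\psi_U=1-E(X_+),\qquad \psi_L=E\{(-X)_+\},\qquad W=1-E|X| .
\]

Under a shared copula, $(U,V)$ is independent of $X$. So $\psi(C)\le\pr(X\le U-V)$ and $1-\psi(C)=\pr(-X\le V-U)$. For every copula and every $w\in[0,1/2]$,
\[
E(1-2w+U-V)_+\le E(U-w)_++E(1-w-V)_+=(1-w)^2,
\]
and the same holds with $U$ and $V$ exchanged. Consequently, for $\gamma\ge0$,
\begin{align}
\pr(X\le t)\le\gamma(1-2w+t)_+\ \text{ for all }|t|<1&\quad\Longrightarrow\quad \psi_U^*\le\gamma(1-w)^2,\label{eq:up}\\
\pr(-X\le t)\le\gamma(1-2w+t)_+\ \text{ for all }|t|<1&\quad\Longrightarrow\quad 1-\psi_L^*\le\gamma(1-w)^2.\label{eq:low}
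\end{align}
Four laws of $X$ now attain the lower boundaries.

\begin{enumerate}
\item Let $w,w'\ge0$ with $w+w'\le1/2$. Give $X$ density one on $(-2w',2w)$ and put the remaining mass at zero. Then $\psi_U=1-2w^2$ and $\psi_L=2w'^2$. The distribution function is $(2w'+t)_+$ for $t<0$ and $\min(1,1-2w+t)$ for $t\ge0$. So \eqref{eq:up} applies with $\gamma=1$, and by symmetry \eqref{eq:low} applies with $\gamma=1$ and $w'$. Together with Theorem~\ref{thm:end}, this gives
\[
\psi_U^*=(1-w)^2=g(\psi_U),\qquad 1-\psi_L^*=(1-w')^2=g(1-\psi_L).
\]
Taking $w'=0$ attains $g$ on $[1/2,1]$. Taking $w'=w\le1/4$ gives $W=1-4w^2$ and $W^*=2(1-w)^2-1$, which attains $f$ on $[3/4,1]$.

\item For $z\le1/2$, let $X$ be uniform on $(0,1)$ with probability $2z$, and equal to one otherwise. Then $\psi_U=z$. Applying \eqref{eq:up} with $w=1/2$ and $\gamma=2z$ gives $\psi_U^*\le z/2$. This attains $g$ on $[0,1/2]$.

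\item For $0\le w\le1/4$ and $c=1-2w$, let $X$ be uniform on $(-c,c)$. Then $W=1/2+w$. Both implications apply with $\gamma=1/(2c)$, so $W^*\le(1-w)^2/c-1=w^2/c$. This attains $f$ on $[1/2,3/4]$.

\item For $z\le1/2$, let $X$ be uniform on $(-1,1)$ with probability $2z$, and equal to one otherwise. Then $W=z$, while $\psi(C)=zE(1+U-V)=z$ for every $C$. This attains $f$ on $[0,1/2]$.
\end{enumerate}

The constant $X=1-z$ has $\psi_U=\psi_U^*=W=W^*=z$. Mix this law with a boundary law that has $\psi_U=z$, or with one that has $W=z$. The first coordinate stays equal to $z$, because $\psi_U$ and $W$ are affine in the law of $X$. The second coordinate is continuous in the mixing weight, because $K$ changes continuously in the supremum norm. Every point of both regions is therefore attained.

\emph{Part (ii).} Keep the law of $X$ from part (i), and replace the quantile functions by
\[
Q_0(v\mid x)=2\lceil Nv\rceil-1,\qquad Q_1(u\mid x)=2\min\{N,(\lceil Nu\rceil-\lceil Nx\rceil)_+\}.
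\]
These take values in $\{0,\ldots,2N\}\subset\{0,\ldots,L-1\}$. One is odd and the other even, so ties cannot occur. All three estimands then have the cost
\[
H_x'(u,v)=\one(\lceil Nu\rceil\ge\lceil Nv\rceil+\lceil Nx\rceil).
\]
If $u-v>x$, then $Nu+1>Nv+\lceil Nx\rceil$, so $H_x'(u+1/N,v)=1$. If $H_x'(u,v)=1$, then $Nu+1>Nv+Nx$, so $H_x(u+1/N,v)=1$. By Lemma~\ref{lem:shift}, each of the four bounds changes by at most $1/N$, and each width by at most $2/N$. \qed

\subsection*{Proof of Theorem~\ref{thm:closed}}

Let $S_k(x)=\{(u,v):u>F_1(k-j\mid x),\ v\le F_0(k\mid x)\}$. A point lies in $S_k(x)$ exactly when $Q_0(v\mid x)\le k<Q_1(u\mid x)+j$. Therefore
\[
Z_x:=\sum_{k=0}^{L-1}\one_{S_k(x)}=(\Delta_x+j)_+,\qquad H_x=r^{-1}\min(r,Z_x).
\]

Under $R_t$, the event $V\le t$ has probability $t$. Outside it, $(U,V)\in S_k(x)$ requires $F_1(k-j\mid x)+t<V\le F_0(k\mid x)$. Using $H_x\le1$ on the event and $H_x\le Z_x/r$ outside it, we obtain
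\begin{equation}\label{eq:rot}
\int H_x\,dR_t\le b(t,x),\qquad 0\le t\le1 .
\end{equation}
The function $E\{b(t,X)\}$ is convex and continuous, and equals $t$ for $t\ge1$. Its minimizers thus exist and lie in $[0,1]$. Averaging \eqref{eq:rot} proves the inequality in (i).

\emph{Part (ii).} Fix $(u,v)$. By Assumption~\ref{as:het}, the integers $Z_x(u,v)$ differ by at most one as $x$ varies. They are therefore all at most $r$, or all at least $r$. In either case,
\[
rK(u,v)=\min[r,\ E\{Z_X(u,v)\}].
\]
Let $\omega_k(x)\in[0,1]$ be weights with $\sum_kE\{\omega_k(X)\}\le r$. The quantity $\sum_kE\{\omega_k(X)\one_{S_k(X)}(u,v)\}$ is at most each term of this minimum. Every copula gives $S_k(x)$ mass at least $\delta_k(x)$, so
\begin{equation}\label{eq:dual}
r\,\theta(C)\ge\sum_kE\{\omega_k(X)\delta_k(X)\}\qquad\text{for every copula }C .
\end{equation}
At a minimizer $t^*$, the right derivative is nonnegative, so $\sum_k\pr\{\delta_k(X)>t^*\}\le r$. If $t^*>0$, the left derivative is nonpositive, so $\sum_k\pr\{\delta_k(X)\ge t^*\}\ge r$. Set
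\[
\omega_k=\one(\delta_k>t^*)+q\,\one(\delta_k=t^*).
\]
If $t^*>0$, choose $q\in[0,1]$ so that $\sum_kE(\omega_k)=r$; if $t^*=0$, take $q=0$. The right side of \eqref{eq:dual} becomes $rt^*+\sum_kE\{\delta_k(X)-t^*\}_+=rE\{b(t^*,X)\}$. Together with \eqref{eq:rot}, this proves (ii).

\emph{Parts (i) and (iii).} A single stratum satisfies Assumption~\ref{as:het}. By (ii), $\min_C\int H_x\,dC=\min_{t\ge0}b(t,x)$. The one-sided derivatives show that the minimizers of $b(\cdot,x)$ form the interval $[\delta_{(r+1)}(x),\delta_{(r)}(x)]$. The measurable family $R_{\delta_{(r)}(x)}$ is thus optimal in every stratum, which gives the formula for $\theta_L$. Moreover,
\[
\min_{t\ge0}E\{b(t,X)\}-\theta_L=\min_{t\ge0}E\Bigl\{b(t,X)-\min_{s\ge0}b(s,X)\Bigr\}.
\]
This vanishes exactly when one $t$ lies in almost all of those intervals. Part (iii) now follows from (i) and (ii).

\emph{Part (iv).} For $\psi$ we have $\delta_{L-1}=0$ and $\min_tb(t,x)=\max_k\delta_k(x)_+$. Hence $\psi_L^*\le E\{b(0,X)\}\le(L-1)\psi_L$.

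For equality, let $Y(0)$ be uniform on $\{0,\ldots,L-2\}$ in every stratum. On a covariate set of probability $1/(L-1)$, let $Y(1)$ be uniform on $\{1,\ldots,L-1\}$. Elsewhere, give $Y(1)$ the control distribution. Assumption~\ref{as:het} holds, and $E\{b(t,X)\}=t+\{1/(L-1)-t\}_+$. So $\psi_L^*=1/(L-1)$, while $\psi_L=1/(L-1)^2$. \qed

\section{Proofs of the inference results}

\subsection*{Proof of Proposition~\ref{prop:ci}}

The empirical distribution function of $m$ independent observations has uniform error above $\epsilon$ with probability at most $2\exp(-2m\epsilon^2)$ \citep{massart}. Condition on all values of $(X,A)$, suppose that $m>0$, and put $\epsilon=\{\log(8J/\alpha)/(2m)\}^{1/2}$. With probability at least $1-\alpha/2$, the error is at most $\epsilon$ in all $2J$ cells.

On that event, $Q_a(u\mid x)\le\hat Q_a(u+\epsilon\mid x)$ and $\hat Q_a(u\mid x)\le Q_a(u+\epsilon\mid x)$. Since $h$ is monotone, Lemma~\ref{lem:shift} applies with $s=s'=\epsilon$. Replacing the margins by their estimates thus changes each bound by at most $2\epsilon$.

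Replacing the law of $X$ by its empirical law then changes the averaged cost uniformly by at most their total variation distance. This distance has mean at most $\{J/(4n)\}^{1/2}$, by the Cauchy--Schwarz inequality, and one observation changes it by at most $1/n$. By the bounded differences inequality, it exceeds its mean by more than $\{\log(2/\alpha)/(2n)\}^{1/2}$ with probability at most $\alpha/2$. A union bound completes the proof. \qed

\subsection*{Proof of Theorem~\ref{thm:onestep}}

Condition on the auxiliary sample. Let $\omega_k=\one(\delta_k>t^*)$ and $\hat\omega_k=\one(\hat\delta_k>\hat t)$. By (a), $E\{b(t,X)\}$ is differentiable at its positive minimizer $t^*$, so $\sum_kE(\omega_k)=r$. Also $E(\Gamma_k\mid X)=\delta_k(X)$, so $E(\Psi)=\theta_L^*$. Direct expansion gives
\[
r\{E(\hat\Psi)-\theta_L^*\}=\sum_kE\{\hat\omega_k(\hat\Gamma_k-\delta_k)\}
+\sum_kE\{(\hat\omega_k-\omega_k)(\delta_k-t^*)\}
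+(\hat t-t^*)\sum_kE(\omega_k-\hat\omega_k).
\]
Conditioning on $X$ and using (b) gives $|E(\hat\Gamma_k\mid X)-\delta_k(X)|\le2c_0^{-1}\epsilon_n|\hat e(X)-e(X)|$. The first sum is therefore $O(\epsilon_n\|\hat e-e\|_2)$. The indicators $\hat\omega_k$ and $\omega_k$ can differ only where $|\delta_k-t^*|\le2\epsilon_n$, an event of probability at most $2M\epsilon_n$. The other two terms are therefore $O(\epsilon_n^2)$. By (c), $E(\hat\Psi)-\theta_L^*=o_p(n^{-1/2})$.

The functions $\Psi$ and $\hat\Psi$ are uniformly bounded, and the same estimates give $\|\hat\Psi-\Psi\|_2=o_p(1)$. By Chebyshev's inequality, the centred sample mean of $\hat\Psi-\Psi$ is $o_p(n^{-1/2})$. Hence
\[
\tilde\theta_L^*-\theta_L^*=\frac1n\sum_{i=1}^n\{\Psi(O_i)-\theta_L^*\}+o_p(n^{-1/2}),
\]
and the central limit theorem applies. Boundedness and $L^2$ convergence also give consistency of the sample variance. \qed

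\end{document}
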